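# Recovery of Subspace Memberships from the Row Space of Critically Sampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank Representation (LRR) reduces subspace clustering to the recovery of the row space of the data. We ask when the row space determines the clusters if each of $k$ subspaces of dimension $r$ contributes only $r$ samples, the least number that spans it. Such samples are typically in general position, so every balanced partition fits them exactly. For independent subspaces, their row space carries no information at all. We show that dependence among the subspaces makes the problem solvable. Take $n=kr$ Gaussian samples from a fixed number of pairwise disjoint subspaces, with arbitrary angles and covariances. If every subspace meets the sum of the others in at least $(2+\varepsilon)\log_2 n$ dimensions, a polynomial-time algorithm recovers all memberships from the row space with probability tending to one. The constant is optimal: for random subspaces, every method based on the row space fails below $(2-\varepsilon)\log_2 n$. We also compute the limiting contrast of the diagonal blocks of the LRR solution for random dependent subspaces.

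## I. Introduction

Data from several sources are often modeled by a union of linear subspaces, and subspace clustering is the task of finding which samples share a subspace. The LRR method of Liu et al. [1] has two steps. It first recovers the row space of the clean data. It then clusters the samples using the orthogonal projector onto that space, called the Shape Interaction Matrix (SIM).

For independent subspaces the SIM is block-diagonal [2]. For dependent subspaces, the second step is supported in [1, Fig. 3] by an experiment. Twenty samples are drawn from each of eleven pairwise disjoint 20-dimensional subspaces of $\mathbb R^{200}$, and the SIM turns out to be nearly block-diagonal.

This outcome is puzzling, because *any* twenty vectors lie in a 20-dimensional subspace. For generic subspaces the 220 samples are in general position, and every division into eleven groups of twenty is an exact fit by pairwise disjoint subspaces. The angles between the subspaces give no direct explanation, since the SIM is unchanged by invertible linear maps of the data. Had the subspaces been independent, the SIM would have been the identity matrix. We therefore study the following problem.

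**Problem 1.1 (Critical Sampling).** Suppose each subspace contributes exactly as many samples as its dimension. When does the row space determine the memberships, and when can they be computed from it efficiently?

The answer is governed by the *overlap* of a subspace, meaning the dimension of its intersection with the sum of all the others. Our contributions are as follows.

- We prove that overlaps of at least $(2+\varepsilon)\log_2 n$ suffice for exact clustering of Gaussian samples in polynomial time (Theorem 5.1). No condition is placed on angles or covariances, and two subspaces may share any fixed fraction, less than one, of their dimensions.
- We prove a matching impossibility result (Theorem 5.2). For random subspaces of $\mathbb R^d$, the row space starts to determine the memberships when $n-d$ passes $2\log_2 n$.
- We explain the blocks in the experiment above (Theorem 5.3). For random subspaces with $d$ proportional to $n$, the squared off-diagonal entries of the SIM are asymptotically $1+d/r$ times as large, on average, within classes as between them.

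## II. Related Work

The relevant work falls into three groups: factorization methods, affinity-based methods and Gaussian mixture methods.

The SIM is due to Costeira and Kanade [2], and it is the unique solution of noiseless LRR [1], [3]. The closest analysis for dependent subspaces is by Rahmani [4], who proves that within-class weights dominate under conditions on the sampling and on the angles between the non-shared parts of the subspaces. His probabilistic guarantees need a large ratio of samples to dimension, and he notes that they do not imply exact clustering. Zhang and Xia [5] study uniqueness of minimal subspace segmentations. In our setting an exact subspace fit cannot single out the true partition.

Guarantees for sparse subspace clustering [6], thresholding [7] and the combination of sparsity with LRR [8] allow dependent subspaces, but require small affinity or incoherence. Li and Gu [9] allow even fewer samples than dimensions. They bound the fraction of errors for isotropic samples, again under an affinity condition. These results use the Euclidean geometry of the data, which the row space does not retain. We know of no earlier exact clustering guarantee for dependent subspaces at critical sampling with arbitrary angles and covariances.

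General methods for Gaussian mixtures [10], including affine-invariant ones [11], use polynomially many samples in the dimension. Davis, Díaz and Wang [12] use the row-space projector to separate components with different means and a common covariance. Their efficient algorithm needs about $d^2$ samples. Lattice methods need only $d+1$ samples when the components lie on parallel hyperplanes [13], but they rely on that exact arithmetic structure.

Several of our tools are borrowed. Passing to the null space is the Gale transform [14]. The positivity used in Lemma A.2 is that of kernel two-sample statistics [15]. Likelihood refinement of a preliminary clustering, and lower bounds by swapping two labels, are familiar from block models [16].

## III. Preliminaries and Problem Statement

### A. Summary of Main Notations

We write $M_{ij}$ for an entry of a matrix, $M^{ab}$ for the block belonging to classes $a$ and $b$, and $X_T$ for the columns of $X$ indexed by $T$. The spectral, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$. Vertical concatenation is $[M_1;M_2]$. A *Gaussian matrix* has independent standard normal entries.

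The number $k\ge2$ of subspaces is fixed. An event holds *with high probability* (whp) if its probability tends to one along every sequence of instances satisfying the stated hypotheses. Such statements are therefore uniform over the instances.

### B. Relations Between Segmentation and Null Space

Let $P$ be the SIM of a data matrix $X$ with $n$ columns. By [1, Theorem 5.1], $P$ is the unique minimizer of
$$\min_Z\|Z\|_*\quad\text{s.t.}\quad X=XZ .$$
Since $I-P$ projects onto $\ker X$, knowing $P$ is the same as knowing the linear relations among the samples. For disjoint index sets $T$ and $U$, define
$$\mathcal N(T,U)=\{w\in\mathbb R^T: X_Tw\in\operatorname{span}X_U\},\qquad \mathcal N(T)=\mathcal N(T,T^c).$$
These spaces can be computed from $P$: take the vectors of $\ker X$ supported on $T\cup U$ and restrict them to $T$. Adding one index to $U$ raises $\dim\mathcal N(T,U)$ by zero or one.

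If distinct $r$-dimensional subspaces each contribute more than $r$ generic samples, identifiability is easy. A set of $r+1$ samples is then dependent exactly when it comes from one class. With $r$ samples per class this test is unavailable.

### C. Problem Statement

**Problem 3.1 (Critical Sampling).** Let $B_1,\dots,B_k$ be unknown $d\times r$ matrices of rank $r$, with column spaces $\mathcal S_a$. Let $T_1,\dots,T_k$ be an unknown partition of $n=kr$ indices into sets of size $r$. The data are
$$X_{T_a}=B_aQ_a,$$
where the $Q_a$ are independent $r\times r$ Gaussian matrices. Given $P$ and $k$, recover the partition.

Thus class $a$ consists of $r$ samples from $N(0,B_aB_a^T)$. Its overlap is
$$\delta_a=\dim\Big(\mathcal S_a\cap\sum_{b\ne a}\mathcal S_b\Big).$$
All overlaps vanish exactly when the subspaces are independent. We let $r\to\infty$ and consider two settings.

*Assumption 1 (arbitrary subspaces).* The $B_a$ and the partition are deterministic. For a fixed $\kappa\in(0,1/2]$, we have $\dim(\mathcal S_a\cap\mathcal S_b)\le(1-\kappa)r$ whenever $a\ne b$.

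*Assumption 2 (random subspaces).* The $B_a$ are independent Gaussian matrices, and the labeled partition is uniformly random and independent of the matrices.

Pairwise disjoint subspaces, for which $\mathcal S_a\cap\mathcal S_b=\{0\}$, satisfy Assumption 1 with $\kappa=1/2$.

## IV. The Null Space of Critically Sampled Data

This section presents the general results behind the clustering method. All proofs are in the Appendix. Because the method passes to quotients, here we allow any number $2\le\ell\le k$ of classes and arbitrary deterministic matrices $B_a$ with $r$ columns, possibly rank deficient.

### A. Distribution of the Null Space

Let the $q$ columns of $[K_1;\dots;K_\ell]$ be a basis of $\ker[B_1,\dots,B_\ell]$. A basis of $\ker X$ is then
$$G=[G_1;\dots;G_\ell],\qquad G_a=Q_a^{-1}K_a .$$
The row $g_j\in\mathbb R^q$ of $G$ is the *dual vector* of sample $j$. The dual vectors of class $a$ span the row space $L_a$ of $K_a$. If $B_a$ has rank $r$, then $\dim L_a=\delta_a$. Put $\Sigma_a=G_a^TG_a$.

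**Lemma 4.1.** *Let $p=\dim L_a$. There is a fixed $p\times q$ matrix $J$ of rank $p$ such that $G_a$ is distributed as $OH^{-1}J$. Here $H$ is a $p\times p$ Gaussian matrix, and $O$ is an independent, uniformly random $r\times p$ matrix with orthonormal columns. If $m\to\infty$ and $p/m\to0$, the Gram matrix of $m$ prescribed rows of $G_a$ lies whp between $(1\pm o(1))(m/r)\Sigma_a$ in the semidefinite order.*

So $\Sigma_a$ is an inverse Wishart matrix with only $p$ degrees of freedom, however large $r$ is. Its fluctuations do not average out. Each class thereby acquires its own random covariance, shared by all of its dual vectors. This is the information that the row space contains.

### B. Separation of the Classes

Let $R$ be an orthogonal projector of rank $q$ whose indices are divided into classes of sizes $m_a$. Define
$$t_a=\operatorname{tr}R^{aa},\qquad \bar R=R-\operatorname{diag}\Big(\frac{t_1}{m_1}I,\dots,\frac{t_\ell}{m_\ell}I\Big),$$
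$$F_{ab}=\|\bar R^{ab}\|_F^2,\qquad \Delta_{ab}=F_{aa}+F_{bb}-2F_{ab}.$$
Call $R$ *$c$-separated* if some pair of classes satisfies $|t_a-t_b|\ge cq$ or $\Delta_{ab}\ge cq$.

**Theorem 4.1.** *There is $c=c(k,\kappa)>0$ such that the following hold whp whenever $q\to\infty$.*

1. *If $\operatorname{rank}[B_1,\dots,B_\ell]\ge(1+\kappa)r$, the projector onto $\ker X$ is $c$-separated.*
2. *Retain $m_a$ prescribed rows of each $G_a$, where $m_a/m\to1$ and $q/m\to0$. The projector onto the column space of the retained matrix is $c$-separated.*

The sharp threshold needs a finer measure. The Bhattacharyya coefficient $\int\sqrt{f_1f_2}$ of two centered Gaussian densities with precision matrices $A_1,A_2$ is
$$\rho(A_1,A_2)=\frac{(\det A_1\det A_2)^{1/4}}{\det\big((A_1+A_2)/2\big)^{1/2}}.$$

**Theorem 4.2.** *Let $A_a=M_aH_aH_a^TM_a^T$ for $a=1,2$, where the $M_a$ are fixed invertible matrices and the $H_a$ are independent $p\times p$ Gaussian matrices. Then, with absolute implied constants,*
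$$\mathbb E\ln\rho\le-\frac p2\ln2+O(\ln 2p),\qquad \operatorname{Var}\ln\rho=O(p).$$
*The first relation is an equality, up to its error term, when $M_1=M_2$.*

Whatever the two underlying scales are, the coefficient is thus at most about $2^{-p/2}$. Equating this with $1/n$ gives the threshold $2\log_2 n$.

### C. Splitting a Separated Projector

The affinity of [1] is built from squared entries of the SIM. We also use squared entries, and compare samples through walks of length two.

**Algorithm 1 (Split).** *Input:* a $q$-dimensional subspace of $\mathbb R^N$, with projector $R$.

1. Set $W_{ij}=R_{ij}^2$ for $i\ne j$, and $W_{ii}=0$.
2. For each $j$, compute
$$s(j)=\frac Nq|R_{jj}-R_{11}|+\frac{N^3}{q^2}\max_{l\notin\{1,j\}}\big|(W^2)_{jl}-(W^2)_{1l}\big|.$$
3. Sort the values $s(j)$ and divide the indices at the largest gap.

**Theorem 4.3.** *Suppose $N\to\infty$, $m_a/N\to1/\ell$ and $q/\ln N\to\infty$. Suppose the law of $R$ is invariant under conjugation by block-diagonal orthogonal matrices, and $R$ is $c$-separated whp for a fixed $c>0$. Then whp Algorithm 1 returns two nonempty unions of classes.*

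Both projectors in Theorem 4.1 have this invariance, by Lemma 4.1 and the independence of the $G_a$.

## V. Subspace Clustering from the Row Space

### A. Exactness for Arbitrary Subspaces

The algorithm below splits the data recursively. When a null space is too small for a reliable split of all the samples, it clusters a small pilot set and learns the covariances of the dual vectors from it.

**Algorithm 2 (Segmentation).** *Input:* $P$, $k$, $\kappa$. Put $r=n/k$ and $m=\lceil\ln^3n\rceil$. Start with one cell containing all indices. While some cell $T$ has more than $r$ elements, do the following.

1. List $T^c$ in increasing order. Let $U$ be its longest initial segment for which
$$q:=\dim\mathcal N(T,U)\le|T|-(1+\kappa)r.$$
2. If $q\ge\ln^2n$, split $T$ by applying Algorithm 1 to $\mathcal N(T,U)$.
3. Otherwise, divide $T$ as follows.
   - Draw a uniformly random pilot subset of $T$ of size $m|T|/r$. Starting with this set, apply Algorithm 1 to $\mathcal N(C)$ for every part $C$ with more than $3m/2$ elements.
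   - Let $g_j$, $j\in T$, be the rows of a basis matrix of $\mathcal N(T)$. For each final pilot part $b$, compute the span $\hat L_b$ and the average $\hat\Sigma_b$ of $g_jg_j^T$ over that part.
   - For each $j\in T$, keep the parts for which $\hat L_b$ has least dimension among those containing $g_j$. On their common span, assign $j$ to the part minimizing $g_j^T\hat\Sigma_b^{-1}g_j+\ln\det\hat\Sigma_b$.

Declare failure if a step is undefined or more than $k$ rounds are needed. The algorithm uses polynomially many operations in exact real arithmetic.

**Theorem 5.1.** *Fix $\varepsilon>0$. Under Assumption 1, if*
$$\min_a\delta_a\ge(2+\varepsilon)\log_2n,$$
*then Algorithm 2 returns the true partition whp.*

The guarantee is uniform in the ambient dimension and in the matrices $B_a$. In particular, all principal angles may tend to zero, and the covariances may become ill-conditioned, at any rate.

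### B. Optimality of the Threshold

**Theorem 5.2.** *Fix $0<\varepsilon<2$. Under Assumption 2, if*
$$n-d\le(2-\varepsilon)\log_2n,$$
*then every estimator based on $P$ returns the true partition with probability tending to zero.*

For random subspaces with $(1+\kappa)r\le d\le n$, the intersection condition of Assumption 1 holds almost surely, and $\delta_a=\min(n-d,r)$. The two theorems therefore give a sharp transition at $n-d=2\log_2n$. The samples are in general position on both sides of it.

Theorem 5.2 concerns the row space, and so it covers every way of post-processing the noiseless LRR solution. It does not limit methods that also use inner products of the samples. Particular arrangements may also be easier than random ones.

### C. Contrast of the Diagonal Blocks

**Theorem 5.3.** *Under Assumption 2, let $d/n\to\beta\in(1/k,1)$. Let $w_{\rm in}$ and $w_{\rm out}$ be the averages of $P_{ij}^2$ over pairs $i\ne j$ in the same class and in different classes, respectively. Then, in probability,*
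$$n\,w_{\rm out}\to\frac{\beta(1-\beta)}{1+\beta},\qquad \frac{w_{\rm in}}{w_{\rm out}}\to1+k\beta=1+\lim\frac dr .$$

For the dimensions in [1, Fig. 3], the formula gives a contrast of $11$. The generic overlap there is $20$, while $2\log_2220\approx15.6$. These comparisons are only indicative, because our theorems are asymptotic and the caption of that figure does not specify the sampling law.

## VI. Conclusion and Future Work

At critical sampling, the row space reveals the memberships through the random covariances that the classes induce on the null space. This effect needs dependent subspaces. An overlap just above $2\log_2n$ suffices at all angles, and no smaller constant suffices in general. Several questions remain.

- We have kept $k$ fixed and the dimensions equal. Growing $k$, and fewer than $r$ samples per class, are not covered.
- The proofs use rotation invariance. We do not know whether the constant is the same for other coefficient distributions.
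- The data are noiseless. A noise-tolerant version would have to depend on the conditioning of $X$.

## Appendix

### A. Standard Facts

We use the following facts; see [17]–[20].

**(F1)** (Hanson–Wright.) For a standard Gaussian vector $\gamma$ and fixed $M$, with probability at least $1-2e^{-t}$,
$$|\gamma^TM\gamma-\operatorname{tr}M|\le C(\|M\|_F\sqrt t+\|M\|t).$$

**(F2)** The singular values of an $m\times p$ Gaussian matrix, $m\ge p$, lie within $\sqrt p+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

**(F3)** (Marchenko–Pastur.) For a $p\times p$ Gaussian $H$, the eigenvalue distribution of $HH^T/p$ converges in probability to the law with density $\sqrt{(4-\mu)/\mu}/(2\pi)$ on $(0,4)$. The mean $\varphi(z)$ of $\mu/(\mu+z)$ under this law satisfies $(1-\varphi)^2=z\varphi$ for $z>0$.

**(F4)** (Wishart identities.) If $Q$ is an $r\times r$ Gaussian matrix and $V$ has $p$ fixed orthonormal columns, then $V^T(QQ^T)^{-1}V$ is distributed as $(HH^T)^{-1}$. For a $p\times\nu$ Gaussian $Y$ with $\nu\ge p$, $\det YY^T$ is distributed as a product of independent $\chi_i^2$ variables, $\nu-p<i\le\nu$.

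**(F5)** (Efron–Stein.) The variance of a function of independent variables is at most the sum of its expected conditional variances in each variable given the others.

**(F6)** Conjugate a traceless symmetric $m\times m$ matrix $M$ by a uniformly random orthogonal matrix. A diagonal entry then has second moment $2\|M\|_F^2/(m(m+2))$, and an off-diagonal entry has second moment $\|M\|_F^2/((m-1)(m+2))$. The first formula follows from the fourth moments of a uniform unit vector, and the second by summing over all entries.

### B. Proofs

#### 1) Proof of Lemma 4.1

Write $K_a=VJ$, where $V$ has $p$ orthonormal columns. The laws of $Q_a^{-1}V$ and $OH^{-1}$ are both invariant under orthogonal maps on the left. Such a law is determined by the law of the Gram matrix, and the two Gram matrices agree in law by (F4).

For the last claim, write $O=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. Apply (F2) to $\Gamma$ and to its $m$ prescribed rows. ∎

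#### 2) Proof of Theorem 4.1

We need three lemmas.

**Lemma A.1.** *There is an absolute constant $\theta>0$ with the following property. Let $K_1,K_2$ be any fixed $r\times q$ matrices, with $q\le r$ and $q\to\infty$. Whp there is no subspace of $\mathbb R^q$ of codimension at most $\theta q$ on which $\Sigma_2/4\prec\Sigma_1\prec4\Sigma_2$.*

*Proof.* The existence of such a subspace is an open condition on $(\Sigma_1,\Sigma_2)$. By approximation and Fatou's lemma, it suffices to bound its probability uniformly over $K_1,K_2$ of full column rank.

Condition on $\Sigma_2$ and change coordinates to make it the identity. By Lemma 4.1, the eigenvalues of $\Sigma_1^{-1}$ are distributed as the squared singular values of $MH$. Here $H$ is a $q\times q$ Gaussian matrix, and we may take $M$ diagonal with nonincreasing positive entries. Put $h=\lfloor q/2\rfloor$ and $\sigma=M_{hh}$.

By (F2), the matrix $H'$ of the first $h$ rows of $H$ has least singular value at least $\sqrt q/4$ whp. Hence $MH$ has at least $h$ singular values of size at least $\sigma\sqrt q/4$.

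On $\ker H'$, the remaining rows of $H$ act as a square Gaussian matrix of size $q-h$. By (F3), for some absolute $\theta\in(0,1/4)$, whp more than $\theta q$ of its singular values are at most $\sqrt q/20$. The corresponding entries of $M$ are at most $\sigma$. Hence $MH$ has more than $\theta q$ singular values of size at most $\sigma\sqrt q/20$.

If the subspace existed, the min-max principle would allow at most $\theta q$ eigenvalues of $\Sigma_1^{-1}$ on each side of the interval $(1/4,4)$. This would force both $\sigma^2q<64$ and $\sigma^2q>100$. ∎

For a positive definite $\Phi$, put
$$\alpha_x=x^T\Phi x,\qquad u(x,y)=\frac{(x^T\Phi y)^2}{(1+\alpha_x)(1+\alpha_y)}\in[0,1).$$
Given two distributions, take independent samples $x,x'$ from the first and $y,y'$ from the second. The *energy* of a symmetric kernel $\mathcal K$ is
$$\mathbb E\big[\mathcal K(x,x')+\mathcal K(y,y')-2\mathcal K(x,y)\big].$$

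**Lemma A.2.** *For a bounded function $w$ and an integer $j\ge1$, the kernel $w(x)w(y)u(x,y)^j$ has energy $|\mathbb E\psi(x)-\mathbb E\psi(y)|^2\ge0$, where*
$$\psi(x)=w(x)(1+\alpha_x)^{-j}(\Phi^{1/2}x)^{\otimes2j}.$$

*Proof.* The kernel equals $\langle\psi(x),\psi(y)\rangle$. Expand the square. ∎

**Lemma A.3.** *Let $R$ be the projector onto the null space of a matrix. Replacing or appending one column changes each $t_a$ and $F_{ab}$ by $O(1)$. For a matrix with $N$ independent columns, these quantities have variance $O(N)$.*

*Proof.* Both null spaces contain, with codimension at most one, the space of relations that do not involve the affected column. So the projectors, padded with zeros if necessary, differ by at most $2$ in nuclear norm. This changes $t_a$ and $\|R^{ab}\|_F^2$ by $O(1)$. It also changes $t_a^2/m_a$ by $O(1)$, since $t_a\le m_a$. Now use
$$F_{ab}=\|R^{ab}\|_F^2-\mathbf 1_{a=b}\,t_a^2/m_a$$
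and (F5). ∎

*Proof of the theorem.* Put $c_1=\theta/(8k^2)$ and $c_0=c_1/4$. In part 1, set $m_a=m=r$.

**Case 1: $q\le c_0m$.** This case includes part 2. Let $\Sigma_a'$ be the Gram matrix of the retained rows of class $a$. Put $\Sigma'=\sum_a\Sigma'_a$ and $C_a=\Sigma'^{-1/2}\Sigma'_a\Sigma'^{-1/2}$. Then $\sum_aC_a=I$ and $\|R^{ab}\|_F^2=\operatorname{tr}C_aC_b$, so
$$\Delta_{ab}\ge\|C_a-C_b\|_F^2-2q^2/m .\tag{1}$$

Suppose $\|C_a-C_b\|_F^2\le c_1q$ for all pairs. By convexity, $\|C_a-I/\ell\|_F^2\le c_1q$. So each $C_a$ has at most $4\ell^2c_1q\le\theta q/2$ eigenvalues outside $[1/(2\ell),3/(2\ell)]$.

Intersect the corresponding spectral subspaces of $C_1$ and $C_2$, and undo the change of coordinates. We obtain a subspace of codimension at most $\theta q$ on which $\Sigma_1'$ and $\Sigma_2'$ are positive and within a factor $3$ of each other. Lemmas 4.1 and A.1 exclude this whp. By (1), some $\Delta_{ab}$ is at least $c_1q/2$.

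**Case 2: $q>c_0r$, with all rows retained.** By Lemma A.3, all $t_a$ and $F_{ab}$ are whp within $o(r)$ of their means. Some class has $\mathbb Et_a\ge q/k$. If another has $\mathbb Et_b\le q/(2k)$, we are done. So assume
$$\mathbb Et_b\ge c_0r/(2k)\quad\text{for all }b.\tag{2}$$

Restrict the ambient space to the span of the $B_a$. Its dimension $D$ lies between $(1+\kappa)r$ and $kr$. Put $\Phi=(XX^T)^{-1}$.

Append fresh independent samples $x$ and $y$ of classes $a$ and $b$. The last $2\times2$ block of the new null-space projector is $(I+[x,y]^T\Phi[x,y])^{-1}$. The square of its off-diagonal entry is
$$\mathcal K(x,y)=\sum_{j\ge1}\frac{j\,u(x,y)^j}{(1+\alpha_x)(1+\alpha_y)}.$$
Use exchangeability within classes when $a\ne b$, and (F6) when $a=b$. Together with Lemma A.3, they give
$$r^2\,\mathbb E\mathcal K(x,y)=\mathbb EF_{ab}+O(1).$$
Apply Lemma A.2 conditionally on $X$ and keep only the term $j=1$. This yields
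$$\mathbb E\Delta_{1b}\ge r^2\,\mathbb E\|\Psi_b-\Psi_1\|_F^2-O(1),\qquad 
\Psi_b=\mathbb E_x\frac{\Phi^{1/2}xx^T\Phi^{1/2}}{(1+\alpha_x)^2},\tag{3}$$
where $\mathbb E_x$ averages over a fresh sample of class $b$.

Let $\Pi$ project onto $(\Phi^{1/2}\mathcal S_1)^\perp$, and put $\alpha'_x=|\Pi\Phi^{1/2}x|^2$. Since $\Pi\Psi_1=0$,
$$\|\Psi_b-\Psi_1\|_F\ge D^{-1/2}\,\mathbb E_x\frac{\alpha'_x}{(1+\alpha_x)^2}.\tag{4}$$
We bound the numerator and the denominator separately.

Let $V$ be a fixed basis matrix of $\mathcal S_1^\perp$. The maps $V^T$ and $\Pi\Phi^{1/2}$ have the same kernel, and $\Pi\Phi^{1/2}XX^T\Phi^{1/2}\Pi=\Pi$. Hence $h=\alpha_x'/(1+\alpha_x')$ is the last diagonal entry of the SIM of $V^T[X,x]$. The matrix $V^TX$ has rank at least $D-r\ge\kappa r$. So for some class $b$, the corresponding block of its SIM has expected trace at least $\kappa r/k$. For this $b$, exchangeability and Lemma A.3 give
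$$\mathbb Eh\ge\kappa/k-o(1).$$

Next, $(1+\alpha_x)^{-1}$ is the last diagonal entry of the null-space projector of $[X,x]$. By (F6), Lemma A.3 and (2), it is at least $c_0/(3k)$ whp. Since $\alpha_x'\ge h$ and $0\le h\le1$,
$$\mathbb E\frac{\alpha'_x}{(1+\alpha_x)^2}\ge c_2-o(1),\qquad c_2=\frac\kappa k\Big(\frac{c_0}{3k}\Big)^2 .$$
Now (3), (4) and Jensen's inequality give $\mathbb E\Delta_{1b}\ge(c_2^2/k-o(1))r$. As $q\le kr$, concentration completes the proof. ∎

#### 3) Proof of Theorem 4.2

The bound on the mean is trivial for $p=1$, since $\rho\le1$, so let $p\ge2$. Let $f(s)$ be the expectation of $\ln\det\sum_{i=1}^{2p}y_iy_i^T$. Here the $y_i$ are independent, $s$ of them have law $N(0,M_1M_1^T)$, and the rest have law $N(0,M_2M_2^T)$.

We claim that $f$ is concave. Condition on $2p-2$ vectors, of which $s-1$ have the first law. Their sum of outer products $\Phi^{-1}$ is almost surely invertible, and
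$$\ln\det(\Phi^{-1}+xx^T+yy^T)=-\ln\det\Phi+\ln(1+\alpha_x)+\ln(1+\alpha_y)-\sum_{j\ge1}\frac{u(x,y)^j}{j}.$$
All terms are integrable, being combinations of Gaussian log-determinants. The second difference $f(s+1)-2f(s)+f(s-1)$ is the expected energy of this kernel. The first three terms have zero energy, so Lemma A.2 proves the claim.

Let $\omega(\nu)=\mathbb E\ln\det YY^T$ for a $p\times\nu$ Gaussian $Y$. Concavity gives
$$\mathbb E\ln\det(A_1+A_2)=f(p)\ge\frac{f(0)+f(2p)}2=\omega(2p)+\ln|\det M_1M_2|,$$
with equality if $M_1=M_2$. Therefore
$$\mathbb E\ln\rho\le\tfrac12\big(\omega(p)-\omega(2p)+p\ln2\big).$$
By (F4) and $\mathbb E\ln\chi_i^2=\ln i+O(1/i)$,
$$\omega(2p)-\omega(p)=\ln\binom{2p}{p}+O(\ln2p)=2p\ln2+O(\ln2p).$$
This proves the statements about the mean.

For the variance, fix all but one of the columns of $H_1,H_2$. Each of $\det A_1$, $\det A_2$ and $\det(A_1+A_2)$ is then a nonnegative constant plus a positive semidefinite quadratic form in the remaining column. After division by its mean, it is a convex combination $\zeta$ of $1$ and squares of standard normal variables $\gamma_i$. Jensen's inequality gives $\mathbb E\zeta^{-1/4}\le\mathbb E|\gamma_1|^{-1/2}<\infty$. Since $\ln^2\zeta\le C(\zeta+\zeta^{-1/4})$, the conditional variance of $\ln\zeta$ is bounded by an absolute constant. By (F5), each of the three log-determinants has variance $O(p)$, for every $p\ge1$. ∎

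#### 4) Proof of Theorem 4.3

Put $m=N/\ell$. We have $\|\bar R\|\le1$ and $\|\bar R\|_F^2\le q$. By invariance, we may write $\bar R=O^TMO$. Here $M$ is a copy of $\bar R$, and $O$ is independent of it and block-diagonal, with independent uniform orthogonal blocks. Condition on $M$, and let $o_i$ be the column with index $i$ of the relevant block of $O$.

Each estimate below fails with probability $O(N^{-5})$, so whp they hold for all indices simultaneously. Let $i\ne j$ lie in classes $a$ and $b$. Let $v_i^e$ be the part of column $i$ of $\bar R$ that lies in class $e$.

Writing $o_i$ as a normalized Gaussian vector, (F1) gives
$$|v_i^e|^2=o_i^TM^{ae}M^{ea}o_i=\frac{F_{ae}+o(q)}m,\qquad \bar R_{ii}=O\Big(\frac{\sqrt{q\ln N}}m\Big).$$
Given $o_j$, the vector $o_i$ is uniform on the unit sphere of a space of dimension at least $m_a-1$. So $|o_i^Tw|\le C|w|\sqrt{\ln N/m}$ for any given vector $w$ determined by $o_j$. Taking $w=M^{ab}o_j$ and $w=M^{ae}M^{eb}o_j$ gives
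$$|\bar R_{ij}|+|\langle v_i^e,v_j^e\rangle|=O\big(\sqrt{q\ln N}/m\big)=o(q/m).$$

Delete the coordinates $i,j$, where present, from $v_i^e$ and $v_j^e$. Call the resulting vectors $v$ and $v'$. Their Gram matrix $\Lambda$ differs from the previous one by $O(q\ln N/m^2)=o(q/m)$.

The law of $(v,v')$ is invariant under simultaneous orthogonal maps. So we may write $[v,v']=\Gamma(\Gamma^T\Gamma)^{-1/2}\Lambda^{1/2}$, with $\Gamma$ a two-column Gaussian matrix. By Markov's inequality for a fixed high moment, the empirical moments of the rows of $\Gamma$ up to order four are within $m^{-1/4}$ of their means. Hence
$$\sum_lv_l^2v_l'^2=\frac{\Lambda_{11}\Lambda_{22}+2\Lambda_{12}^2+o(1)(\operatorname{tr}\Lambda)^2}{m}=\frac{F_{ae}F_{be}+o(q^2)}{m^3}.$$
Summing over $e$, we obtain
$$(W^2)_{ij}=\frac{(F^2)_{ab}+o(q^2)}{m^3},\qquad R_{ii}=\frac{t_a+o(q)}m .$$

Define a pseudometric on the classes by
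$$\operatorname{dist}(a,b)=\frac{\ell\,|t_a-t_b|}{q}+\frac{\ell^3}{q^2}\max_e\big|(F^2)_{ae}-(F^2)_{be}\big|.$$
Then $s(j)$ is within $o(1)$ of the distance between the classes of $j$ and of $1$.

Let $\xi\in\mathbb R^\ell$ be the difference of the $a$-th and $b$-th coordinate vectors. Then $\xi^TF^2\xi=|F\xi|^2\ge\Delta_{ab}^2/2$, so the maximum above is at least $\Delta_{ab}^2/4$. Separation thus gives a diameter of at least $c'=\min(c,c^2/4)$.

By the triangle inequality, the values $s(j)$ range over an interval of length at least $c'/2-o(1)$. Each class occupies an interval of length $o(1)$. The largest gap is therefore at least $c'/(2k)-o(1)$, and it divides no class. ∎

#### 5) Proof of Theorem 5.1

There are at most $2^k$ unions of classes. It suffices to show that the algorithm handles each fixed union $T$ of at least two classes correctly whp.

**Steps 1 and 2.** Almost surely $X_T$ spans the sum of its subspaces, whose dimension is at least $(1+\kappa)r$. So the empty segment is admissible in Step 1, and $U$ is defined. For the same reason, $U$ depends only on the subspaces and on $X_{T^c}$.

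Condition on $X_{T^c}$, and let $B_a'$ be the projection of $B_a$ onto $(\operatorname{span}X_U)^\perp$. Then $\mathcal N(T,U)$ is the null space of the matrix with blocks $B_a'Q_a$, $T_a\subset T$. This matrix has rank $|T|-q\ge(1+\kappa)r$. If $q\ge\ln^2n$, Theorems 4.1(1) and 4.3 show that Step 2 is correct whp.

**The pilot set.** Suppose $q<\ln^2n$. If $U\ne T^c$, maximality would give $q=\lfloor|T|-(1+\kappa)r\rfloor\ge r/2-1$. Hence $U=T^c$ for large $n$.

Use the basis $G$ of Section IV-A for the matrices $B_a'$. The output of Step 3 does not depend on the choice of basis. Restricting $\mathcal N(T)$ to $T_a$ gives $\mathcal N(T_a)$, so $\dim L_a=\delta_a$.

Whp the pilot set contains $(1+o(1))m$ members of each class in $T$. Condition on such a pilot set. Let $C$ be its intersection with a union $T'\subset T$ of at least two classes. Then $\mathcal N(C)$ is obtained by retaining the pilot rows of a basis of $\mathcal N(T')$. Its dimension lies between $\ln n$ and $\ln^2n$, while $|C|=\Theta(\ln^3n)$. Theorems 4.1(2) and 4.3 apply to every such $C$. So whp the final pilot parts are exactly the pilot classes.

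By Lemma 4.1, whp $\hat L_b=L_b$ and
$$(1-o(1))\Sigma_b\preceq r\hat\Sigma_b\preceq(1+o(1))\Sigma_b .\tag{5}$$

**The final assignment.** Let $j\in T_a$ and $p=\delta_a$. The vector $g_j$ has a density on $L_a$, so almost surely it lies in $L_b$ only if $L_a\subset L_b$. The parts kept for $j$ are therefore exactly those with $L_b=L_a$. Work in fixed coordinates on this space, and put $A_b=\Sigma_b^{-1}$. By Lemma 4.1, these matrices have the form required in Theorem 4.2.

A row of the matrix $O$ in Lemma 4.1 is distributed as the first $p$ coordinates of a normalized Gaussian vector in $\mathbb R^r$. So we may write $\sqrt r\,g_j=\tau_jz_j$, where $z_j\sim N(0,A_a^{-1})$ given the matrices $\Sigma_b$. By (F1), whp $\tau_j\to1$ uniformly in $j$.

Combining this with (5), there is a deterministic $\eta\to0$ such that, on an event of high probability, a wrong assignment of $j$ to $b$ implies
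$$Y:=(1+\eta)z_j^TA_az_j-(1-\eta)z_j^TA_bz_j+\ln\frac{\det A_b}{\det A_a}+\eta p\ge0 .$$
This condition no longer involves the pilot estimates. A Gaussian integral gives
$$\Pr(Y\ge0\mid A_a,A_b)\le\mathbb E\big[e^{Y/4}\mid A_a,A_b\big]=\rho(A_a,A_b)\,(1-\eta)^{-p/2}e^{\eta p/4}.$$

By Theorem 4.2 and Chebyshev's inequality, whp the right side is at most $2^{-(1/2-o(1))p}$ for all relevant pairs of classes. Since $p\ge(2+\varepsilon)\log_2n$, a union bound over the at most $nk$ pairs $(j,b)$ completes the proof. ∎

#### 6) Proof of Theorem 5.2

If $d\ge n$, then $P=I$ and the claim is immediate. Otherwise put $p=n-d$. The space $\ker[B_1,\dots,B_k]$ is uniformly distributed, so we may take the $K_a$ to be independent $r\times p$ Gaussian matrices.

The kernel of $[Q_a,-K_a]$ is a uniform $p$-dimensional subspace of $\mathbb R^{r+p}$, and it is spanned by $[G_a;I]$. A uniform subspace is also spanned by a Gaussian matrix $[\Gamma_a;H_a]$, and hence by $[\Gamma_aH_a^{-1};I]$. So we may take $G_a=\Gamma_aH_a^{-1}$. Given $A_a=H_aH_a^T$, the dual vectors of class $a$ are then independent with law $N(0,A_a^{-1})$. Call their density $f_a$.

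Give the estimator all the $g_j$ and all the $A_a$, which determine $P$. The posterior probability of a balanced labeling $a(\cdot)$ is proportional to $\prod_jf_{a(j)}(g_j)$.

Put $\lambda=\ln(f_2/f_1)$ and $\rho=\rho(A_1,A_2)$. The density $f_*=\sqrt{f_1f_2}/\rho$ is that of $N(0,2(A_1+A_2)^{-1})$. Under $f_*$, the mean of $\lambda$ is
$$\mu=\tfrac12\ln\frac{\det A_2}{\det A_1}-\operatorname{tr}\big[(A_1+A_2)^{-1}(A_2-A_1)\big].$$
Its variance is at most $2p$, because the matrix inside the trace has eigenvalues in $[-1,1]$.

By symmetry $\mathbb E\mu=0$. The trace above is the difference of the two block traces of the SIM of $[H_1,H_2]$. So $\operatorname{Var}\mu=O(p)$, by Lemma A.3 and the proof of Theorem 4.2.

Let $w=(\ln n)^{2/3}$. Since $p=O(\ln n)$, Theorem 4.2 and Chebyshev's inequality give whp
$$|\mu|\le w/2,\qquad \rho\ge2^{-p/2}e^{-w}.$$
Condition on such $A_a$. For large $n$, the event $|\lambda|>w$ has $f_*$-probability at most $1/4$.

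Let $\tau$ be a median of $\lambda$ under $f_*$. Almost surely $A_1\ne A_2$, so $\lambda$ has no atoms. From $f_1=\rho f_*e^{-\lambda/2}$ and $f_2=\rho f_*e^{\lambda/2}$ we get
$$\min\Big\{\Pr_{f_1}(\lambda>\tau),\ \Pr_{f_2}(\lambda<\tau)\Big\}\ge\tfrac14\rho e^{-w/2}\ge n^{-1+\varepsilon/2-o(1)}.$$

Thus whp at least $n^{\varepsilon/3}$ members of class 1 have $\lambda>\tau$, and some member of class 2 has $\lambda<\tau$. Swapping the labels of any such pair increases the likelihood. So whp the true labeling has posterior probability at most $n^{-\varepsilon/3}$.

An estimated partition corresponds to at most $k!$ labelings. Its probability of being correct is therefore at most $k!\,n^{-\varepsilon/3}+o(1)$. ∎

#### 7) Proof of Theorem 5.3

Let $\mu_i$, $i\in T_a$, be the eigenvalues of $Q_aQ_a^T/r$. Take the singular value decomposition of each $Q_a$ and use the rotation invariance of $B_a$. Up to a block-diagonal orthogonal conjugation, $P$ is then the SIM of the columns $\sqrt{\mu_i}\,b_i$, where the $b_i$ are independent standard Gaussian vectors, independent of the $\mu_i$. This conjugation preserves block traces and block norms.

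Fix $w>0$. Put $\nu_i=w\mu_i$ in class 1, and $\nu_i=\mu_i$ elsewhere. Let $\Phi=(\sum_i\nu_ib_ib_i^T)^{-1}$, and let $\Phi_i$ be the same inverse with term $i$ omitted. The diagonal entries of the SIM of the columns $\sqrt{\nu_i}\,b_i$ are
$$h_i=\frac{\nu_i\,b_i^T\Phi_ib_i}{1+\nu_i\,b_i^T\Phi_ib_i}.$$

By (F3), whp at least $(1+\beta)n/2$ of the $\nu_i$ exceed a positive constant. By (F2), $\|\Phi_i\|=O(1/n)$ for all $i$. Since $\Phi_i-\Phi$ has rank one, (F1) gives $b_i^T\Phi_ib_i=\operatorname{tr}\Phi+o(1)$ uniformly in $i$.

The trace of $\Phi$ is $O(1)$. It is also at least $d^2/\sum_i\nu_i|b_i|^2$, which is bounded away from zero whp. With $z=1/\operatorname{tr}\Phi$, we conclude that $h_i=\nu_i/(\nu_i+z)+o(1)$ uniformly.

Since $\sum_ih_i=d$, (F3) shows that $z$ converges in probability to the unique solution $z(w)$ of
$$\varphi(z/w)+(k-1)\varphi(z)=k\beta .\tag{6}$$
Consequently $\psi_r(w):=r^{-1}\sum_{i\in T_1}h_i$ converges in probability to $\psi(w)=\varphi(z(w)/w)$.

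In terms of the eigenvalues $u_i$ of $P^{11}$,
$$\psi_r(w)=\frac1r\sum_i\frac{wu_i}{1-u_i+wu_i}.$$
This function is concave, so $\psi_r'(1)\to\psi'(1)$ in probability. Because $P^2=P$,
$$r\,\psi_r'(1)=\sum_iu_i(1-u_i)=\sum_{b\ne1}\|P^{1b}\|_F^2 .$$

At $w=1$ we have $\varphi(z)=\beta$. Differentiating the identity in (F3) gives $-z\varphi'(z)=g$, where $g=\beta(1-\beta)/(1+\beta)$. Differentiating (6) gives $z'(1)/z(1)=1/k$, and so $\psi'(1)=g(1-1/k)$.

The same holds for every class. The squared entries between classes therefore sum to $ng(1-1/k)+o(n)$. There are $n^2(1-1/k)$ such entries, so $nw_{\rm out}\to g$.

Finally, $\operatorname{tr}P^{aa}/r\to\beta$, and (F6) gives $\sum_iP_{ii}^2=n\beta^2+o(n)$. All squared off-diagonal entries thus sum to $n\beta(1-\beta)+o(n)=ng(1+\beta)+o(n)$. Those within classes sum to $ng(\beta+1/k)+o(n)$. Dividing by their number $n(r-1)$ gives $nw_{\rm in}\to g(1+k\beta)$. ∎
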